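# Hybrid iterative method with long forward steps for generalized mixed equilibrium and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ceng, Guu and Yao (Fixed Point Theory Appl 2012:92) proved strong convergence of a hybrid method for a generalized mixed equilibrium problem and finitely many nonexpansive mappings in a Hilbert space. Their steps stay below $2\delta$, where $\delta$ is the constant of inverse strong monotonicity. We determine how long the steps can be. For a constant step $r$ and constant relaxation weights, strong convergence holds when $r<2\delta(2-\theta)$, where $\theta\in(0,1]$ is an explicit function of the weights. If the operator associated with the bifunction is cyclically monotone, as it is for mixed variational inequalities, convergence holds when $r<2\delta/\theta$, and this bound can be arbitrarily large. Neither bound can be raised; the endpoints are not treated. Cyclic monotonicity is also necessary for the second range to be valid for all remaining data. Variable parameters are allowed, with slowly varying steps in the second range. As a by-product, forward-backward splitting for a subdifferential and a $\delta$-inverse strongly monotone mapping, whose sum has a zero, converges weakly for every step $r>0$ and relaxation $h\in(0,1]$ with $hr<2\delta$.

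**AMS subject classifications:** 49J40; 47J25; 47H05; 47H09.

**Keywords:** Generalized mixed equilibrium problem, W-mapping, hybrid iterative method, forward-backward splitting, cyclic monotonicity, step size.

## 1 Introduction

Equilibrium problems give a common formulation of optimization problems, variational inequalities and noncooperative games [2]. Many algorithms for them combine an explicit step with a resolvent, and their convergence depends on a bound for the length of that step. This paper concerns the best such bound.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. Given $\Theta:C\times C\to\mathbf R$, $\varphi:C\to\mathbf R$ and $A:H\to H$, the generalized mixed equilibrium problem of Peng and Yao [3] asks for $\bar x\in C$ with

$$\Theta(\bar x,y)+\varphi(y)-\varphi(\bar x)+\langle A\bar x,y-\bar x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

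We write $GMEP$ for its solution set. As in [1], $\varphi$ is always convex and lower semicontinuous, and $\Theta$ satisfies:

(H1) $\Theta(x,x)=0$ on $C$;

(H2) $\Theta(x,y)+\Theta(y,x)\le0$ on $C\times C$;

(H3) each $\Theta(\cdot,y)$ is weakly upper semicontinuous;

(H4) each $\Theta(x,\cdot)$ is convex and lower semicontinuous.

One of the following is also assumed:

(A1) for all $x\in H$ and $r>0$ there is $y_x\in C$ such that $\Theta(z,y_x)+\varphi(y_x)-\varphi(z)+\frac1r\langle y_x-z,z-x\rangle<0$ for all $z\in C$ outside some bounded set;

(A2) $C$ is bounded.

The mapping $A$ is $\delta$-inverse strongly monotone, that is, $\delta>0$ and $\langle Ax-Ay,x-y\rangle\ge\delta\|Ax-Ay\|^2$ for all $x,y\in H$.

With the pair $(\Theta,\varphi)$ we associate the operator

$$Bu=\{\xi\in H:\ \Theta(u,y)+\varphi(y)-\varphi(u)\ge\langle\xi,y-u\rangle,\ \forall y\in C\}\tag{1.2}$$

for $u\in C$, with $Bu=\emptyset$ otherwise. It is *cyclically monotone* if $\sum_{i=1}^m\langle\xi_i,u_{i+1}-u_i\rangle\le0$ whenever $\xi_i\in Bu_i$ and $u_{m+1}=u_1$. This sum is at most $\sum_i\Theta(u_i,u_{i+1})$. In particular, $B$ is cyclically monotone when $\Theta=0$, in which case (1.1) is a mixed variational inequality.

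### 1.1 The W-mappings

Let $S_1,\dots,S_N$ be nonexpansive mappings on $H$ and let $\lambda_{n,i}\in(0,1)$. Following Atsushiba and Takahashi [5], put

$$U_{n,0}=I,\qquad U_{n,i}=\lambda_{n,i}S_iU_{n,i-1}+(1-\lambda_{n,i})I,\qquad W_n=U_{n,N}.$$

We assume that $\Omega:=\bigcap_{i=1}^N\mathrm{Fix}(S_i)\cap GMEP$ is nonempty.

### 1.2 Theorem CGY

Let $F:H\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, and let $f:H\to H$ be $\rho$-Lipschitzian. Building on Colao, Marino and Xu [6] and Yamada [7], Ceng, Guu and Yao [1] studied the scheme

$$\begin{cases}\Theta(u_n,y)+\varphi(y)-\varphi(u_n)+\langle Ax_n,y-u_n\rangle+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_n\mu F)W_nu_n.\end{cases}\tag{1.3}$$

Their Theorem 3.1 takes $0<\mu<2\eta/\kappa^2$ and $0\le\gamma\rho<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. The parameters $\alpha_n,\beta_n\in(0,1)$, $r_n\in(0,2\delta)$ and $\lambda_{n,i}\in[a,b]\subset(0,1)$ must satisfy:

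- $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- $0<\liminf\beta_n\le\limsup\beta_n<1$;
- $0<\liminf r_n\le\limsup r_n<2\delta$ and $r_{n+1}-r_n\to0$;
- $\lambda_{n+1,i}-\lambda_{n,i}\to0$ for each $i$.

The conclusion is that $\{x_n\}$ and $\{u_n\}$ converge strongly to the unique $x^*\in\Omega$ with

$$\langle(\mu F-\gamma f)x^*,x-x^*\rangle\ge0,\quad\forall x\in\Omega.\tag{1.4}$$

Later work, such as that of Aoyama and Kohsaka [8], shows how to avoid conditions on successive differences in viscosity methods. Sulaver [9] treats countable W-mappings with oscillating weights, again with forward steps below twice the constants of inverse strong monotonicity. Resolvent parameters tending to zero are studied in [10]. We keep the finite family of [1] and study large steps.

### 1.3 Relaxed forward-backward method

Without the mappings $S_i$ and the terms containing $\alpha_n$, scheme (1.3) with constant parameters becomes

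$$x_{n+1}=(1-h)x_n+h(I+rB)^{-1}(x_n-rAx_n),\qquad h=1-\beta.\tag{1.5}$$

For maximal monotone $B$, the classical range $r<2\delta$ has been enlarged to $r<2\delta(2-h)$; see [11–13]. This range never reaches $4\delta$. Abbas and Attouch [15] obtained the range $r<4\delta$ for the continuous version of (1.5) with $B$ a subdifferential.

Arbitrary steps are known under further assumptions on $A$. If $B$ is a subdifferential and $A$ is the gradient of a convex function, then $hr<2\delta$ suffices [16], and the proof uses the decrease of the objective function. For variational inequalities with a differentiable mapping having a positive definite Jacobian, Fukushima [17] allows any $r$ and chooses $h$ by a line search on a gap function.

### 1.4 Our results

Put

$$h_n=1-\beta_n,\qquad\lambda_n=\lambda_{n,N},\qquad\theta_n=\theta(h_n,\lambda_n),\qquad\theta(h,\lambda)=\frac{h+\lambda-2h\lambda}{1-h\lambda}.$$

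The function $\theta$ is the composition constant of Ogura and Yamada [14]. It satisfies $h\le\theta\le\min\{1,h+\lambda\}$. Our results improve Theorem CGY in the following respects.

(i) For cyclically monotone $B$ and slowly varying steps, $\limsup r_n<2\delta$ is replaced by $\limsup r_n\theta_n<2\delta$ (Theorem 3.1). Every step length is then admissible for suitable weights. The mapping $A$ need not be a gradient or differentiable.

(ii) For general $B$, the bound $2\delta$ is replaced by $2\delta(2-\theta_n)$. In both cases $h_n$ and $\lambda_n$ may tend to zero, provided $\alpha_n=o(h_n\lambda_n)$.

(iii) For every choice of constant weights, neither bound can be raised (Theorem 3.2).

(iv) The range in (i) fails, for some choice of the other data, for *every* pair $(\Theta,\varphi)$ whose operator is not cyclically monotone (Theorem 3.3).

The bound in (ii) is the one predicted by the calculus of conically averaged mappings [13]. The main contributions are (i) and (iv). To our knowledge they are new even for (1.5), which is treated in Theorem 3.4.

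## 2 Preliminaries

We use the following standard facts; see [20].

- A monotone operator $B$ is maximal if $I+B$ is onto (Minty). In that case $A+B$ is maximal monotone too, so its graph is sequentially closed in the weak-strong topology. If $A$ is also strongly monotone, $A+B$ has exactly one zero.
- A maximal monotone operator is cyclically monotone if and only if it is the subdifferential of a proper lower semicontinuous convex function (Rockafellar).
- If $S$ is nonexpansive, $y_n\rightharpoonup y$ and $y_n-Sy_n\to0$, then $Sy=y$.
- A firmly nonexpansive mapping on a subset of $H$ has a firmly nonexpansive extension to $H$ (Kirszbraun–Valentine).
- A nonexpansive gradient of a convex function on $H$ equals $(I+\partial\Psi)^{-1}$ for some proper lower semicontinuous convex $\Psi$ (Moreau [21]).

**Lemma 2.1** (See [4] and [1, Lemma 2.2]). For all $r>0$ and $x\in H$ there is exactly one $u\in C$ such that

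$$\Theta(u,y)+\varphi(y)-\varphi(u)+\tfrac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C.$$

This inequality says that $(x-u)/r\in Bu$. Since $B$ is monotone by (H2), it is maximal monotone. Moreover, $GMEP=(A+B)^{-1}0$, the set $\Omega$ is closed and convex, and the first line of (1.3) reads

$$u_n=(I+r_nB)^{-1}(x_n-r_nAx_n).$$

**Lemma 2.2** (See [22]). Let $L_n\ge0$ and $L_{n+1}\le(1-t_n)L_n+t_n\sigma_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup\sigma_n\le0$. Then $L_n\to0$.

The next lemma is a form of the descent estimate for W-mappings; compare [9, Theorem 3.1].

**Lemma 2.3.** Suppose that $S_i0=0$ for all $i$, and that $\lambda_{n,i}\in[a,b]\subset(0,1)$ for $i<N$. For $u\in H$ put $s=u-S_NU_{n,N-1}u$, so that $W_nu=u-\lambda_ns$. Then

$$\|s\|^2\le2\langle s,u\rangle,\qquad\sum_{i=1}^N\|u-S_iu\|^2\le K\langle s,u\rangle,$$

where $K$ depends only on $a,b,N$.

*Proof.* Put $t_i=\|u-S_iU_{n,i-1}u\|$ and $\Delta_i=\|u\|^2-\|U_{n,i}u\|^2$, with $t_0=\Delta_0=0$. Expanding the square of a convex combination gives

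$$\Delta_i\ge\lambda_{n,i}\Delta_{i-1}+\lambda_{n,i}(1-\lambda_{n,i})t_i^2.$$

Hence

$$2\langle s,u\rangle-\|s\|^2=\|u\|^2-\|u-s\|^2\ge\Delta_{N-1}\ge a^{N-1}(1-b)\sum_{i<N}t_i^2.$$

It remains to note that $t_N=\|s\|$ and $\|u-S_iu\|\le t_i+\|U_{n,i-1}u-u\|\le t_i+t_{i-1}$. □

For given $u\in H$, $h\in(0,1]$ and $\beta=1-h$, define

$$\Gamma_\ell(e,y)=2\langle e,u\rangle+2\langle e,y\rangle+\ell\|y\|^2-h\|e+y\|^2.$$

**Lemma 2.4.** Let $0<\lambda\le b<1$ and $\ell\ge\theta(h,\lambda)+c_0$ with $c_0>0$. There is $c>0$, depending only on $b$ and $c_0$, such that

$$\Gamma_\ell(\lambda s,y)\ge c\,(\lambda\langle s,u\rangle+\|y\|^2)$$

for all $y\in H$ and all $s$ with $\|s\|^2\le2\langle s,u\rangle$.

*Proof.* Since $\theta=h+\lambda\beta^2/(1-h\lambda)$, for every real $\ell$ we have

$$\lambda\|s\|^2+2\lambda\langle s,y\rangle+\ell\|y\|^2-h\|\lambda s+y\|^2=\lambda(1-h\lambda)\Big\|s+\frac{\beta y}{1-h\lambda}\Big\|^2+(\ell-\theta)\|y\|^2.\tag{2.1}$$

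As $\beta\le1-h\lambda$, we also have

$$\lambda\|s\|^2+\|y\|^2\le2\lambda\Big\|s+\frac{\beta y}{1-h\lambda}\Big\|^2+3\|y\|^2.$$

So (2.1) is at least $c(\lambda\|s\|^2+\|y\|^2)$ with $c=\min\{(1-b)/2,c_0/3\}$. Adding the nonnegative number $\lambda(2\langle s,u\rangle-\|s\|^2)$ gives the claim. □

The next two propositions describe one perturbed step of (1.5). In both, $B$ is any maximal monotone operator with $0\in B0$, and $A0=0$. Given $x,e\in H$ and $r,r'>0$, put

$$u=(I+rB)^{-1}(x-rAx),\qquad w=x-u,\qquad\xi=\frac wr-Ax\in Bu,$$

$$x'=\beta x+h(u-e),\qquad d=\frac{r'}h(Ax'-\beta Ax),\qquad\varepsilon=\frac{\beta(r-r')}h.$$

Let $u',\xi'$ be obtained from $(x',r')$ as $u,\xi$ are from $(x,r)$.

**Proposition 2.1.** We have

$$\|x'\|^2\le\|x\|^2-h\Gamma_{2-r/(2\delta)}(e,w),\tag{2.2}$$

$$\|x'\|^2\le\|x\|^2-h\Gamma_{3/2}(e,w)+2r^2h\|Ax\|^2,\tag{2.3}$$

$$\|Ax'\|^2\le(1-h)\|Ax\|^2+h\|d/r'\|^2.\tag{2.4}$$

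*Proof.* From $x'=x-h(e+w)$ and $x=u+w$ we get

$$\|x'\|^2=\|x\|^2-h\Gamma_2(e,w)-2h\langle w,u\rangle.$$

Since $\langle\xi,u\rangle\ge0$,

$$2\langle w,u\rangle\ge2r\langle Ax,x-w\rangle\ge2r\delta\|Ax\|^2-2r\|Ax\|\|w\|.\tag{2.5}$$

The right side is at least $-\frac r{2\delta}\|w\|^2$, and also at least $-\frac12\|w\|^2-2r^2\|Ax\|^2$. This proves (2.2) and (2.3). Inequality (2.4) follows from $Ax'=\beta Ax+h\,d/r'$ by convexity. □

Now let $B=\partial\Phi$ with $\Phi(0)=0$. Since $0\in B0$, we have $\Phi\ge0$. Define

$$P=\langle\xi,u\rangle-\Phi(u),\qquad Q=\langle Ax,x\rangle-\delta\|Ax\|^2,\qquad E=\|u\|^2+2r(P+Q).$$

Both $P$ and $Q$ are nonnegative. Let $P',Q',E'$ be the corresponding quantities for $(x',r')$.

**Proposition 2.2.** If $B=\partial\Phi$ and $\beta r\le r'$, then

$$E'\le E-2hr(P+Q)-h\Gamma_{2\delta/r'}(e,d)+h\varepsilon Z,\tag{2.6}$$

where $Z=(2\delta+h\varepsilon)\|Ax\|^2-2\langle Ax,w+h(e+d)\rangle$.

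*Proof.* Substitute $x=u+r(Ax+\xi)$ and $x'=u'+r'(Ax'+\xi')$ into the definition of $x'$. This gives

$$u'+(r'\xi'-\beta r\xi)=u-h(e+d-\varepsilon Ax).\tag{2.7}$$

The subgradient inequality at $u$ says that $\langle\xi,u'\rangle\le P+\Phi(u')$. Therefore

$$\langle r'\xi'-\beta r\xi,u'\rangle\ge r'P'-\beta rP+(r'-\beta r)\Phi(u')\ge r'P'-\beta rP.$$

Taking squared norms in (2.7), we obtain

$$\|u'\|^2+2r'P'\le\|u-h(e+d-\varepsilon Ax)\|^2+2\beta rP.\tag{2.8}$$

Next consider the quadratic form $q(y,z)=\langle z,y\rangle-\delta\|z\|^2$ on $H\times H$. For $X=(x,Ax)$ and $Y=(u-e,d/r')$ we have $\beta X+hY=(x',Ax')$. Every quadratic form satisfies

$$q(\beta X+hY)=\beta q(X)+hq(Y)-\beta h\,q(Y-X).$$

Here $Y-X=h^{-1}(x'-x,Ax'-Ax)$, so $q(Y-X)\ge0$ by inverse strong monotonicity. Using $\beta r'=\beta r-h\varepsilon$, we get

$$2r'Q'\le2(\beta r-h\varepsilon)Q+2h\langle d,u-e\rangle-\frac{2\delta h}{r'}\|d\|^2.\tag{2.9}$$

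Add (2.8) and (2.9). The terms $\langle d,u\rangle$ cancel, and what remains is

$$\begin{aligned}E'\le{}&E-2hr(P+Q)-h\Big(2\langle e,u\rangle+2\langle e,d\rangle+\frac{2\delta}{r'}\|d\|^2\Big)\\&+h^2\|e+d-\varepsilon Ax\|^2+2h\varepsilon(\langle Ax,u\rangle-Q).\end{aligned}$$

Since $\langle Ax,u\rangle-Q=\delta\|Ax\|^2-\langle Ax,w\rangle$, this is (2.6). □

**Remark 2.1.** Energies consisting of a squared distance and a Bregman term such as $P$ occur in [15]. The telescoping inequality before (2.8) is of Zames–Falb type; compare [18]. What permits long steps here is its combination with (2.9). Up to telescoping terms, (2.9) lets us treat the extrapolated pair $Y$ as if it lay on the graph of $A$.

## 3 Iterative scheme and strong convergence

We first prove convergence of (1.3) in the two enlarged ranges, and then show that the restrictions defining them are needed.

**Theorem 3.1.** Let $C,\Theta,\varphi$ be as in Section 1, let $A:H\to H$ be $\delta$-inverse strongly monotone, and let $S_1,\dots,S_N$ be nonexpansive on $H$ with $\Omega\ne\emptyset$. Let $F$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, let $f$ be $\rho$-Lipschitzian, and let $\mu>0$ and $0\le\gamma\rho<\mu\eta$. Suppose that $0<a\le b<1$ and

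$$\alpha_n\in(0,1),\quad\beta_n\in[0,1),\quad\lambda_{n,i}\in[a,b]\ (i<N),\quad\lambda_{n,N}\in(0,b],\quad0<\inf r_n\le\sup r_n<\infty.$$

Assume

(C1) $\sum\alpha_n=\infty$ and $\alpha_n/(h_n\lambda_n)\to0$,

and one of the following:

(C2) $\limsup\,[r_n-2\delta(2-\theta_n)]<0$;

(C3) $B$ is cyclically monotone, $\limsup r_n\theta_n<2\delta$, and $(r_{n+1}-r_n)/h_n\to0$.

Then, for every $x_1\in H$, the sequences $\{x_n\}$ and $\{u_n\}$ generated by (1.3) converge strongly to the unique solution $x^*\in\Omega$ of (1.4).

*Proof.* The mapping $G=\mu F-\gamma f$ is Lipschitzian and strongly monotone with constant $\sigma=\mu\eta-\gamma\rho>0$. Hence (1.4) has a unique solution.

After a translation we may assume $x^*=0$. Replacing $A$ by $A-A0$ and $B$ by $B+A0$ changes neither the iterates nor the monotonicity properties of these operators. Thus we may assume

$$A0=0,\qquad0\in B0,\qquad S_i0=0,\qquad\langle G0,y\rangle\ge0\quad(y\in\Omega).$$

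Below, $n$ is sufficiently large, and $c,K$ denote positive constants independent of $n$ whose values may change.

*Step 1. An estimate for the perturbation.* Put

$$w_n=x_n-u_n,\qquad s_n=u_n-S_NU_{n,N-1}u_n,\qquad g_n=\mu FW_nu_n-\gamma f(x_n),$$

and $t_n=\alpha_n/h_n$. Then $t_n\to0$ by (C1), and

$$x_{n+1}=\beta_nx_n+h_n(u_n-e_n),\qquad e_n=\lambda_ns_n+t_ng_n.$$

This is the step of Section 2 with $r=r_n$ and $r'=r_{n+1}$. We attach the index $n$ to the quantities defined there, and $\Gamma_\ell$ is formed with $u_n$ and $h_n$. Set

$$D_n=\|w_n\|^2+\lambda_n\langle s_n,u_n\rangle,\qquad X_n=1+\|x_n\|.$$

We have $\|W_nu_n\|\le\|u_n\|\le\|x_n-r_nAx_n\|\le K\|x_n\|$, so $\|g_n\|\le KX_n$. Lemma 2.3 gives $\|\lambda_ns_n\|^2\le2D_n$. Since $\|g_n-Gx_n\|\le\mu\kappa\|w_n+\lambda_ns_n\|$, it follows that

$$|\langle g_n,u_n\rangle-\langle Gx_n,x_n\rangle|\le KX_n\sqrt{D_n}.$$

For every $y\in H$,

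$$h_n\Gamma_\ell(e_n,y)=h_n\Gamma_\ell(\lambda_ns_n,y)+2\alpha_n\langle g_n,\,u_n+y-h_n(\lambda_ns_n+y)\rangle-\alpha_n^2\|g_n\|^2.$$

Also, $2\alpha_nX_nv\le\sqrt{t_n}\,(h_nv^2+\alpha_nX_n^2)$ for $v\ge0$, and $\alpha_n\le\sqrt{t_n}$. Fix $c_0>0$. By Lemma 2.4, whenever $\ell\ge\theta_n+c_0$,

$$\begin{aligned}h_n\Gamma_\ell(e_n,y)\ge{}&ch_n(\lambda_n\langle s_n,u_n\rangle+\|y\|^2)+2\alpha_n\langle Gx_n,x_n\rangle\\&-K\sqrt{t_n}\,\big(h_nD_n+h_n\|y\|^2+\alpha_nX_n^2\big).\end{aligned}\tag{3.1}$$

*Step 2. A Lyapunov inequality.* We claim that there are a constant $M\ge0$ and numbers $L_n$ and $R_n\ge D_n$ such that

$$\|x_n\|^2\le L_n\le K(\|x_n\|^2+R_n),\tag{3.2}$$

$$L_{n+1}\le L_n-ch_nR_n-2(1+M)\alpha_n\langle Gx_n,x_n\rangle+o(\alpha_n)X_n^2.\tag{3.3}$$

Under (C2), apply (2.2) and (3.1) with $\ell=2-r_n/(2\delta)$ and $y=w_n$. The claim follows with $L_n=\|x_n\|^2$, $R_n=D_n$ and $M=0$.

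Assume (C3). Then $B=\partial\Phi$ with $\Phi(0)=0$. Moreover $\varepsilon_n\to0$,

$$r_{n+1}-\beta_nr_n=h_n(r_n+o(1))\ge0,$$

and $2\delta/r_{n+1}\ge\theta_n+c_0$ for some $c_0\in(0,\frac12]$. Put

$$R_n=D_n+P_n+Q_n+\|Ax_n\|^2+\|d_n\|^2,\qquad Y_n=h_nR_n+\alpha_nX_n^2.$$

Since $\|e_n\|^2\le K(D_n+t_n^2X_n^2)$, we have $|Z_n|\le K(R_n+t_n^2X_n^2)$. Thus $h_n\varepsilon_nZ_n=o(1)Y_n$.

Combine (2.6) with (3.1) for $\ell=2\delta/r_{n+1}$ and $y=d_n$. Then combine (2.3) with (3.1) for $\ell=3/2$ and $y=w_n$, which is allowed because $\theta_n\le1$. Together with (2.4), this gives constants $c_1,K_1>0$ such that

$$\begin{aligned}E_{n+1}&\le E_n-c_1h_n(P_n+Q_n+\|d_n\|^2)-2\alpha_n\langle Gx_n,x_n\rangle+o(1)Y_n,\\ \|x_{n+1}\|^2&\le\|x_n\|^2-c_1h_nD_n+K_1h_n\|Ax_n\|^2-2\alpha_n\langle Gx_n,x_n\rangle+o(1)Y_n,\\ \|Ax_{n+1}\|^2&\le\|Ax_n\|^2-h_n\|Ax_n\|^2+K_1h_n\|d_n\|^2.\end{aligned}$$

Choose $M$ with $Mc_1=K_1(K_1+1)+1$, and set

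$$L_n=ME_n+\|x_n\|^2+(K_1+1)\|Ax_n\|^2.$$

Adding the three inequalities with the weights $M$, $1$ and $K_1+1$ yields

$$L_{n+1}\le L_n-\min\{c_1,1\}h_nR_n-2(1+M)\alpha_n\langle Gx_n,x_n\rangle+o(1)Y_n.$$

Absorbing $o(1)h_nR_n$ gives (3.3). Inequality (3.2) follows from $E_n\ge0$ and $\|u_n\|^2\le2\|x_n\|^2+2D_n$.

*Step 3. Boundedness.* We have $\langle Gx_n,x_n\rangle\ge\sigma\|x_n\|^2+\langle G0,x_n\rangle$. The last term of (3.3) is at most $\sigma\alpha_n\|x_n\|^2+o(\alpha_n)$. By (3.2) and $t_n\to0$, there is $c_2>0$ with

$$\sigma\alpha_n\|x_n\|^2+\tfrac c2h_nR_n\ge c_2\alpha_nL_n.$$

Consequently

$$L_{n+1}\le(1-c_2\alpha_n)L_n+\alpha_n\sigma_n,\qquad\sigma_n=-\frac{cR_n}{2t_n}-2(1+M)\langle G0,x_n\rangle+o(1).\tag{3.4}$$

Since $\|x_n\|\le\sqrt{L_n}$, we have $\sigma_n\le\frac12c_2L_n+K$. Hence $L_{n+1}\le\max\{L_n,2K/c_2\}$, and $\{x_n\}$ is bounded.

*Step 4. Convergence.* Suppose that $\limsup\sigma_n>0$. Pass to a subsequence on which $\sigma_n$ is bounded below by a positive number and $x_n\rightharpoonup y$. Along it, (3.4) forces $R_n=O(t_n)$. By (C1),

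$$w_n\to0,\qquad\langle s_n,u_n\rangle=O(t_n/\lambda_n)\to0.$$

Thus $u_n\rightharpoonup y$, and Lemma 2.3 gives $u_n-S_iu_n\to0$. So $S_iy=y$ for all $i$. Furthermore,

$$(A+B)u_n\ni\frac{w_n}{r_n}+Au_n-Ax_n\to0,$$

so $y\in GMEP$. Hence $\langle G0,y\rangle\ge0$, and $\limsup\sigma_n\le0$ along the subsequence. This is a contradiction.

Lemma 2.2 now gives $L_n\to0$. Therefore $x_n\to0=x^*$, and $\|u_n\|\le K\|x_n\|\to0$. □

**Remark 3.1.**

(i) Theorem CGY is a special case. Indeed, $\kappa\ge\eta$ implies $\tau\le\mu\eta$, and its control conditions imply (C1) and (C2) because $\theta_n\le1$.

(ii) For $\beta_n=0.9$ and $\lambda_{n,N}=0.1$ we have $\theta=2/11$. A constant step must satisfy $r<2\delta$ in [1], $r<40\delta/11$ under (C2), and only $r<11\delta$ under (C3). We make no claim about the speed of convergence.

(iii) Let $B$ be cyclically monotone. Take any constant step $r>0$, with $\alpha_n=(n+1)^{-1}$ and $h_n=\lambda_n=(n+1)^{-1/3}$. Then $\theta_n\to0$, so (C1) and (C3) hold for every $\delta>0$. This choice requires no knowledge of $\delta$.

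In the next two theorems and in Example 3.1 we take

$$N=1,\qquad F=I,\qquad\mu=1,\qquad f=0,\qquad\beta_n\equiv\beta=1-h,\qquad\lambda_n\equiv\lambda,\tag{3.5}$$

and write $\theta=\theta(h,\lambda)$. The first theorem uses plane rotations, in the spirit of the tightness results of Huang, Ryu and Yin [19].

**Theorem 3.2.** Let $\delta>0$, $\beta\in[0,1)$, $\lambda\in(0,1)$ and $r_n\equiv r$. Suppose that

(a) $r>2\delta(2-\theta)$, or (b) $r>2\delta/\theta$.

Then there are data as in Section 1 and (3.5), with $H=C=\mathbf R^2$, $\varphi=0$ and $\Omega=\{0\}$, such that $\|x_n\|\to\infty$ for every $x_1\ne0$ and every null sequence $\{\alpha_n\}\subset(0,1)$. In case (b) one can take $\Theta=0$.

*Proof.* Identify $\mathbf R^2$ with $\mathbf C$, and complex numbers with multiplication operators. For $c>0$ let $\zeta_c(t)=1-c+ce^{it/c}$. As $t\to0$,

$$\zeta_c(t)=1+it+O(t^2),\qquad|\zeta_c(t)|^2=1-(c^{-1}-1)t^2+O(t^4).$$

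Put $k=r/(2\delta)$ and let $t>0$ be small.

In case (a), take

$$A=\frac{1-e^{it}}{2\delta},\qquad B=-\frac ir\tan((1-k)t),\qquad\Theta(x,y)=\langle Bx,y-x\rangle,\qquad\ell=2-k.$$

Then $j:=(1+rB)^{-1}(1-rA)=\zeta_{1/2}((1-k)t)\,\zeta_k(kt)$.

In case (b), take $A=(1-e^{it/k})/(2\delta)$, $\Theta=0$ and $\ell=1/k$. Then $B=0$ and $j=\zeta_k(t)$.

In both cases (H1)–(H4) and (A1) hold, $A$ is $\delta$-inverse strongly monotone, $\ell<\theta$, and

$$j=1+it+O(t^2),\qquad|j|^2=1-(\ell-1)t^2+O(t^4).$$

Let $S_1=e^{is}$ with $s=-\beta t/(1-h\lambda)$. Since $j\ne1$, we have $\Omega=\{0\}$. The scheme is

$$x_{n+1}=(\beta+(h-\alpha_n)z)x_n,\qquad z=\zeta_\lambda(\lambda s)\,j.$$

By (2.1),

$$\begin{aligned}|\beta+hz|^2&=\beta+h|z|^2-\beta h|1-z|^2\\&=1-h\big[(\lambda-\lambda^2)s^2+(\ell-1)t^2+\beta(\lambda s+t)^2\big]+O(t^3)\\&=1+h(\theta-\ell)t^2+O(t^3).\end{aligned}$$

Also $\lambda s+t=t(1-\lambda)/(1-h\lambda)$. So for small $t$ the number $z$ is not real and $|\beta+hz|>1$. No factor $\beta+(h-\alpha_n)z$ vanishes, since that would require $\beta=0$ and $\alpha_n=1$. Hence $|x_n|\to\infty$. □

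**Remark 3.2.** In case (a), the resolvent acts on any one given vector as the orthogonal projection onto a suitable line through $0$. Taking that line as $C$ shows that, for $r>2\delta(2-\theta)$, the mapping $\beta I+hW_n(I+rB)^{-1}(I-rA)$ can increase the distance to a solution even when $\Theta=\varphi=0$. So convergence under (C3) does not follow from theorems on quasi-nonexpansive iterations in the norm of $H$.

**Theorem 3.3.** Let $C,\Theta,\varphi$ be as in Section 1, and suppose that $B$ is not cyclically monotone. Take (3.5), $S_1=I$ and any constant step $r>0$. Then there are $\delta>0$, a $\delta$-inverse strongly monotone $A$, and $\beta,\lambda\in(0,1)$ with $r\theta<2\delta$, such that $\Omega$ is a singleton and $\{x_n\}$ does not converge weakly for some $x_1$ and some $\{\alpha_n\}$ satisfying (C1).

Thus a pair $(\Theta,\varphi)$ admits the range $r<2\delta/\theta$ for all remaining data if and only if $B$ is cyclically monotone.

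*Proof.* Let $J=(I+rB)^{-1}$.

*Step 1. A nonsymmetric derivative.* For $y\in H$ and a two-dimensional subspace $\Pi$, the mapping $v\mapsto P_\Pi J(y+v)$ is firmly nonexpansive on $\Pi$. By Rademacher's theorem it is differentiable almost everywhere.

Suppose that all these derivatives are symmetric. By Green's formula for Lipschitz fields, the integral of $J$ around every triangle vanishes. Hence $J=\nabla\psi$, where $\psi(y)=\int_0^1\langle J(ty),y\rangle\,dt$, and $\psi$ is convex because $J$ is monotone. By Moreau's theorem $rB$ is a subdifferential, contrary to the hypothesis.

So there are $\bar y$ and $\Pi$ such that $v\mapsto P_\Pi J(\bar y+v)$ has a nonsymmetric derivative $L$ at $0$. It satisfies $\langle Lv,v\rangle\ge\|Lv\|^2$.

The symmetric part of $L$ is positive definite. Otherwise it would annihilate some $v\ne0$. Then $Lv=0$, so the skew part would annihilate $v$ too. This is impossible for a nonzero skew mapping of a plane.

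Choose a basis of $\Pi$ that is orthonormal for the symmetric part, and use it to identify $\Pi$ with $\mathbf C$. With the appropriate orientation,

$$\langle Lv,v'\rangle=\mathrm{Re}\big((1-i\nu)v\,\overline{v'}\big)\quad\text{for some }\nu>0.$$

*Step 2. A periodic orbit.* For a large integer $m$ and a small $\epsilon>0$, put $\zeta=e^{2\pi i/m}$, $h=\pi\nu/m$, and

$$y_k=\bar y+\epsilon\zeta^k,\qquad z_k=h\sum_{j\ge0}\beta^jJy_{k-1-j}\qquad(k\in\mathbf Z).$$

Both sequences have period $m$, and $z_{k+1}=\beta z_k+hJy_k$. For fixed $m$ and $\epsilon\to0$,

$$P_\Pi z_k=P_\Pi J\bar y+\epsilon L\Big(\frac{h\zeta^k}{\zeta-\beta}\Big)+o(\epsilon).$$

Therefore

$$\langle z_k-z_l,y_k-y_l\rangle=\epsilon^2|\zeta^k-\zeta^l|^2\,\mathrm{Re}\frac{(1-i\nu)h}{\zeta-\beta}+o(\epsilon^2).$$

As $m\to\infty$, the real part tends to

$$\mathrm{Re}\frac{1-i\nu}{1+2i/\nu}=-\frac1{1+4/\nu^2}<0.$$

The modulus and the norm of $H$ are equivalent on $\Pi$. So there is $c\in(0,1]$, independent of $m$, with the following property. For every large $m$ and all sufficiently small $\epsilon$, depending on $m$,

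$$\langle z_k-z_l,y_k-y_l\rangle<-c\|y_k-y_l\|^2\qquad(k\not\equiv l\bmod m).\tag{3.6}$$

Fix such $m$ and $\epsilon$ with $h<c$. Then fix $\lambda>0$ so small that $\theta<c$.

*Step 3. The mapping $A$.* By (3.6), the points $z_1,\dots,z_m$ are distinct. Let $V_k$ be the closed ball of radius $\varrho$ about $z_k$, and define $T=y_k$ on $V_k$. For small $\varrho>0$ these $m$ balls are disjoint, and on their union

$$\langle x-x',Tx-Tx'\rangle\le-c\|Tx-Tx'\|^2.$$

This says that $-cT$ is firmly nonexpansive. Extend $T$ to $H$ with the same inequality, and put $A=(I-T)/r$. Then

$$\langle Ax-Ax',x-x'\rangle\ge\frac1r\big(\|x-x'\|^2+c\|Tx-Tx'\|^2\big)\ge\frac{cr}2\|Ax-Ax'\|^2.$$

So $A$ is strongly monotone, and $\Omega$ is a singleton. It is also $\delta$-inverse strongly monotone with $\delta=cr/2$, and $r\theta<2\delta$.

The scheme is $x_{n+1}=\beta x_n+(h-\alpha_n)JTx_n$. Take $x_1=z_1$ and $\alpha_n=\alpha/n$, where $\alpha\in(0,1)$ and $\alpha\max_k\|Jy_k\|\le h\varrho$. If $x_n\in V_n$, then

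$$\|x_{n+1}-z_{n+1}\|\le\beta\varrho+\alpha_n\|Jy_n\|\le\varrho.$$

Hence $\{x_n\}$ visits $m$ disjoint closed balls cyclically, and it has no weak limit. The final assertion follows from this and Theorem 3.1. □

Condition (C2) places no restriction on $r_{n+1}-r_n$. In (C3), the restriction cannot simply be omitted.

**Example 3.1.** Take (3.5), $H=C=\mathbf R^2$, $S_1=I$, $\Theta=0$, and $\varphi(x)=\frac12\langle\Lambda x,x\rangle$ with $\Lambda=\mathrm{diag}(0,1)$. Let $A=I+\omega R$, where $R$ is the rotation through $\pi/2$ and $\omega>0$. Then $\delta=(1+\omega^2)^{-1}$ and $\Omega=\{0\}$.

For $\alpha_n=0$, one iteration with step $r$ is multiplication by

$$I-hM_r(A+\Lambda),\qquad M_r=\mathrm{diag}\Big(r,\frac r{1+r}\Big).$$

Put $T_r=\pi/(2\sqrt{\det M_r})$. Since $(M_rR)^2=-(\det M_r)I$, we have $e^{-T_rM_rR}=-M_rR/\sqrt{\det M_r}$, and so

$$e^{-T_3M_3R}e^{-T_1M_1R}=-\mathrm{diag}(\sqrt2,1/\sqrt2).\tag{3.7}$$

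Use $r_n=1$ for $\lfloor T_1/(h\omega)\rfloor$ iterations, then $r_n=3$ for $\lfloor T_3/(h\omega)\rfloor$ iterations, and repeat. The matrix of one period tends to (3.7) as first $h\to0$ and then $\omega\to\infty$.

Choose $\omega$ large, then $h$ and $\lambda$ small, and finally $\alpha_n=\alpha/n$ with $\alpha$ small. We can arrange that $3\theta<2\delta$ and that the matrix of every period differs from (3.7) by at most $0.1$ in each entry. Such matrices preserve the set $\{(v_1,v_2):|v_2|\le|v_1|\}$, and on it they multiply $|v_1|$ by at least $1.2$. So the sequence starting at $(1,0)$ is unbounded, although every hypothesis of Theorem 3.1 with (C3) holds except $(r_{n+1}-r_n)/h_n\to0$.

Finally, we return to the method (1.5).

**Theorem 3.4.** Let $\Phi:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and let $A$ be $\delta$-inverse strongly monotone. Suppose that $A+\partial\Phi$ has a zero. Let $r>0$ be arbitrary, and put $w(x)=x-(I+r\partial\Phi)^{-1}(x-rAx)$.

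(i) If $h_n\in(0,1]$, $\sum h_n=\infty$ and $r\sup h_n<2\delta$, then every sequence satisfying $x_{n+1}=x_n-h_nw(x_n)$ converges weakly to a zero of $A+\partial\Phi$.

(ii) Every solution of $\dot x=-w(x)$ converges weakly to a zero of $A+\partial\Phi$ as $t\to\infty$.

*Proof.* (i) Fix any zero $p$, and normalize as before so that $p=0$, $A0=0$ and $\Phi\ge\Phi(0)=0$. Apply Propositions 2.1 and 2.2 with $e=0$ and $\varepsilon=0$. Here $\Gamma_\ell(0,y)=(\ell-h_n)\|y\|^2$.

Let $c_0=2\delta/r-\sup h_n>0$. Summing (2.6), (2.4) and (2.3), in this order, gives

$$\begin{aligned}\sum h_n\|d_n\|^2&\le E_1/c_0,\\ \sum h_n\|Ax_n\|^2&\le\|Ax_1\|^2+E_1/(c_0r^2),\\ \sum h_n\|w(x_n)\|^2&\le2\|x_1\|^2+4r^2\sum h_n\|Ax_n\|^2.\end{aligned}\tag{3.8}$$

By (2.3) and (3.8), $\|x_n-p\|$ converges. Since $w$ is Lipschitzian,

$$\big|\,\|w(x_{n+1})\|^2-\|w(x_n)\|^2\big|\le Kh_n\|w(x_n)\|^2.$$

So $\|w(x_n)\|$ converges, and its limit is $0$ because $\sum h_n=\infty$. As in Step 4 of Theorem 3.1, every weak cluster point of $\{x_n\}$ is a zero of $A+\partial\Phi$. Since $p$ was arbitrary, Opial's lemma [20] gives weak convergence.

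(ii) Normalize in the same way. The iteration with $h_n\equiv h$ and $x_1=x(0)$ is Euler's method for this Lipschitzian equation, so it converges uniformly on bounded intervals as $h\to0$. The bounds (3.8) are uniform for $h\le\min\{1,\delta/r\}$. Hence $\|Ax(t)\|^2$ and $\|w(x(t))\|^2$ are integrable on $[0,\infty)$.

By (2.5), $\frac d{dt}\|x\|^2\le2r^2\|Ax\|^2$. Also $|\frac d{dt}\|w(x)\|^2|\le K\|w(x)\|^2$ almost everywhere. Thus $\|x(t)-p\|$ converges and $w(x(t))\to0$, and we conclude as in (i). □

The constant $2\delta$ in Theorem 3.4(i) is optimal. If $\Phi=0$, $A=I/\delta$ and $h_nr\equiv2\delta$, then $x_{n+1}=-x_n$.
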